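\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\G}{\mathcal{G}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Os}{O^{\ast}}

\begin{document}

\title[Exact diagnosability parameters in subcubic time]{Diagnosability of Finite State Systems:\\ Exact Parameters in Randomized Subcubic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the framework of De Santis and Di Benedetto, diagnosability with respect to a critical set is measured by a transient, a delay and an uncertainty on the date of the critical event. We consider live nondeterministic machines with $n$ states and no silent outputs. When the first critical event, or every critical event, has to be detected, we characterize the admissible parameter values exactly. We then show that parametric, ordinary, eventual and critical diagnosability can be decided, and each of these parameters minimized, in time $O(n^{2.975})$ by a randomized algorithm that is correct with high probability. The original tests take time $O(n^{5})$ and only estimate the parameters, while the best product construction gives cubic time. We also determine the finite horizons on which exact dating is possible, and correct the original characterization of parametric diagnosability.
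\end{abstract}

\maketitle

\section{Introduction}

Fault diagnosis asks whether the passage of a system through certain states can be inferred from its outputs. For discrete event systems the question was formalized in \cite{Sampath}, and polynomial tests based on pairs of indistinguishable executions were given in \cite{JHCK} and \cite{YL}. Related constructions yield the smallest detection delay (see e.g. \cite{Cassez}) and decide delayed detectability \cite{ZG}. De Santis and Di Benedetto \cite{DD} introduced a general definition with five parameters: a transient $\tau$, a delay $\delta$, a horizon $T$ and two uncertainty bounds $\gamma_1,\gamma_2$. Their main theorems give set conditions for the resulting properties, with time bound $O(n^5)$ for $n$ states. These conditions also provide admissible parameter values, which need not be the best ones.

For a machine with $m$ transitions, the graph of pairs has up to $m^2\le n^4$ edges. Chistikov and Rino \cite{CR} showed that moving the two components of a product in turn leaves $O(nm)$ edges. Applied to diagnosability, this gives time $O(n^3)$. Jin \cite{Jin} recently obtained a subcubic algorithm for acceptance by a nondeterministic automaton (see also \cite{Inenaga}). That problem is reachability in a layered product, one factor of which is a given word. Diagnosability involves two nondeterministic factors, and depends on the cycles and the longest walks of their product. To our knowledge, no bound $O(n^{3-\varepsilon})$ was known for it, even without the computation of a delay.

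In this paper we consider live machines without silent outputs, which are the standing assumptions of the main results of \cite{DD}. For $T\in\{0,\infty\}$ we give a necessary and sufficient condition for a \emph{prescribed} parameter vector to be admissible (Theorem \ref{th:exact}). It yields a characterization of parametric diagnosability that replaces \cite[Theorem 4.1]{DD}, whose condition is not sufficient when the uncertainty bounds are constants. We also settle the case of finite $T$ and zero uncertainty, left aside in \cite{DD} (Theorem \ref{th:horizon}). Our main result, Theorem \ref{th:time}, is that these tests and the corresponding optimal parameters can be computed, with high probability, in time
\[
O\big(n^{5/2+\omega/5+\varepsilon}\big)\qquad\text{for every }\varepsilon>0,
\]
where $\omega$ is an exponent for matrix multiplication. With \cite{LG14} this is $O(n^{2.975})$. The recently announced bound $\omega\le 9/4$ \cite{OAI} would give the exponent $2.95+\varepsilon$.

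Much of the method comes from parallel graph algorithms. Partitioning by random pivots, and the elimination argument of Lemma \ref{lem:thin}, are due to Fineman \cite{Fineman} and to Jambulapati, Liu and Sidford \cite{JLS}. The weighted version, with decreasing random radii and shortcuts from a denser sample, is due to Cao, Fineman and Russell \cite{CFR}, and pruning the recursion early is the idea of \cite{ABPS}. The passage from approximate to exact distances follows \cite{RHMGZ} and \cite{KS}. Those algorithms read every edge, which here would take cubic time. Our contribution is a version that lists a subcubic number of edges and handles the others by matrix products, in such a way that every intermediate graph keeps the implicit form of the product.

Section \ref{sec:def} recalls the properties, and Section \ref{sec:tools} develops the graph algorithms. The main results are in Section \ref{sec:main} and are illustrated in Section \ref{sec:ex}. The Appendix proves the two lemmas that use matrix multiplication.

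\textbf{Notations:} $[a,b]$ is an interval of integers, empty if $b<a$. A walk may repeat vertices and a path may not; both may consist of one vertex. The reverse of a graph $G$ is $G^{r}$. We work on a word RAM, with unit cost for additions and comparisons of the parameters. We fix $\omega$, with $2\le\omega<5/2$, such that two $n\times n$ Boolean matrices can be multiplied in time $n^{\omega+o(1)}$; one may take $\omega=2.373$ \cite{LG14}. We also use the fact that an $n\times\lceil n^{0.3}\rceil$ and an $\lceil n^{0.3}\rceil\times n$ Boolean matrix can be multiplied in time $n^{2+o(1)}$ \cite{LG12}. ``With high probability'' (w.h.p.) means with probability at least $1-n^{-a}$, for any constant $a$ chosen in advance. Polynomially many such events then hold simultaneously w.h.p.

\section{Diagnosability properties and their parameters}\label{sec:def}

Let $M=(X,X_0,Y,H,\Delta)$ be a finite state machine with initial states $X_0\subset X$, output map $H:X\to Y$ and transitions $\Delta\subset X\times X$. Put $n=|X|$ and $m=|\Delta|$. Throughout the paper we assume:
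\begin{description}
\item[Assumption 1] every state has a successor;
\item[Assumption 2] no output is silent.
\end{description}
An execution is a walk $x(1)x(2)\dots$ of $(X,\Delta)$ that starts in $X_0$. Given a critical set $\Omega\subset X$, let $k_x$ be the first $k$ with $x(k)\in\Omega$.

\begin{definition}[\cite{DD}]\label{def:adm}
Let $\theta=(\tau,\delta,T,\gamma_1,\gamma_2)$ consist of nonnegative integers with $\gamma_2\le\delta$, where $T=\infty$ is also allowed. The vector $\theta$ is \emph{admissible} if the following holds for every infinite execution $x$ and every $k$ with $x(k)\in\Omega$ and $\tau+1\le k\le k_x+T$: each execution $\widehat x$ with the same output as $x(1)\dots x(k+\delta)$ visits $\Omega$ at some step in $[\max\{1,k-\gamma_1\},k+\gamma_2]$.

The machine is
\begin{itemize}
\item \emph{parametrically $\Omega$-diag} if some vector is admissible;
\item \emph{$\Omega$-diag} if some vector with $T=\tau=0$ is admissible;
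\item \emph{eventually $\Omega$-diag} if some vector with $T=\infty$ is admissible;
\item \emph{critically $\Omega$-diag} if some vector with $T=\infty$, $\tau=0$ is admissible.
\end{itemize}
\end{definition}

The second property is the state-based form of the diagnosability of \cite{Sampath}. Admissibility is \emph{monotone}: it is preserved when $T$ decreases and when the other entries increase, subject to $\gamma_2\le\delta$.

\begin{remark}
In \cite[Definition 2.1]{DD} the bounds $\gamma_1,\gamma_2$ are mentioned last. We take them to be constants, independent of the execution, as they are in \cite[Proposition 2.3 and Corollary 4.2]{DD}.
\end{remark}

\section{Indistinguishable executions and their lengths}\label{sec:tools}

\subsection{The graph of pairs}

The graph $\G$ has vertex set $\Pi=\{(i,j):H(i)=H(j)\}$, and an edge $(i,j)\to(i',j')$ whenever $(i,i'),(j,j')\in\Delta$. Let
\[
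I=\Pi\cap(X_0\times X_0),\qquad K=\{(i,j)\in\Pi: i\in\Omega,\ j\notin\Omega\}.
\]
Put $\G_\infty=\G$, and obtain $\G_0$ by removing the edges that leave a pair $(i,j)$ with $i\in\Omega$. A superscript $\circ$ denotes the subgraph induced by $\Pi^\circ=\{(i,j)\in\Pi:j\notin\Omega\}$.

\begin{lemma}\label{lem:viol}
The vector $\theta$ is not admissible if and only if, for some $k\ge\tau+1$, there is a walk $z(1)\dots z(k+\delta)$ of $\G$ such that

$i)$ $z(1)\in I$ and $z(k)\in K$;

$ii)$ the first component of $z(h)$ is outside $\Omega$ for $h\in[1,k-T-1]$;

$iii)$ $z(h)\in\Pi^\circ$ for $h\in[\max\{1,k-\gamma_1\},k+\gamma_2]$.
\end{lemma}

\begin{proof}
Walks from $I$ are the pairs $(x,\widehat x)$ of executions with equal outputs, and $x$ has an infinite extension by Assumption 1. Condition $ii)$ says that $k\le k_x+T$, and $iii)$ says that $\widehat x$ misses $\Omega$ in the required interval.
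\end{proof}

For a graph $G$ and a set $U$, let $\len(G,U;v)$ be the supremum of the numbers of edges of the walks of $G$ from $U$ to $v$. It is $-\infty$ if there is no such walk. A finite value is smaller than the number of vertices. The rest of this section shows how to compute this function.

\subsection{Tabular graphs}

\begin{definition}
A \emph{tabular graph} is given by an $n\times n$ Boolean matrix $A$, by $O(n^2)$ coloured vertices and by $O(n)$ \emph{lines}. A line consists of two disjoint sets of vertices, its \emph{tails} and its \emph{heads}, each indexed injectively by elements of $[1,n]$. A vertex is a tail of at most one line and a head of at most one line. There is an edge $u\to v$ exactly when $u$ and $v$ have the same colour and are a tail and a head of one line, with indices $i,i'$ such that $A(i,i')=1$.

A weight function is \emph{separable} if it is nonnegative on the edges and has the form $w(u,v)=w^-(u)+w^+(v)$, with integer summands of absolute value $n^{O(1)}$.
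\end{definition}

Reversing the graph, deleting vertices and refining the colours all preserve the tabular form.

To represent $\G$ we use the interleaving of \cite{CR}. Let $A$ be the matrix of $\Delta$, use one colour, and add a vertex $\langle i',j\rangle$ for each $(i',j)\in X\times X$. For each $j$, take a line with tails $(i,j)\in\Pi$ and heads $\langle i',j\rangle$, indexed by $i$ and $i'$. For each $i'$, take a line with tails $\langle i',j\rangle$ and heads $(i',j')\in\Pi$, indexed by $j$ and $j'$. Edges of $\G$ correspond to walks of two edges between vertices of $\Pi$. This graph has at most $2nm$ edges. The graphs $\G_T$ and $\G_T^\circ$ are represented by omitting some tails and some vertices.

We fix
\[
\xi=\frac{5/2-\omega}{5}\le\frac1{10},\qquad q=\lceil n^{1-2\xi}\rceil,\qquad t=\frac n{\sqrt q}=\Theta(n^{1/2+\xi}),
\]
so that $3-\xi=5/2+\omega/5$. Let $\eta>0$ be a small constant, let $\kappa$ be the power of two with $n^\eta\le\kappa<2n^\eta$, and assume that $n$ is large. The symbol $\Ot$ hides constants and powers of $\log n$, which may depend on $\eta$. The symbol $\Os$ hides in addition a factor $\kappa^{C}$, with $C$ \emph{independent} of $\eta$. Thus $\Os(n^{3-\xi})$ is $O(n^{3-\xi+\varepsilon})$ for small enough $\eta$. A randomized procedure is stopped if it exceeds its time bound. All lengths and labels below are dyadic numbers with $O(\log n)$ bits.

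Let $d$ denote the distance for the weights $w$. For an explicit list $E$ of edges and a penalty $c>0$, define
\[
\ell_{E,c}(e)=\begin{cases}w(e)&\text{if }e\in E,\\ w(e)+c&\text{otherwise,}\end{cases}
\]
and let $d_{E,c}$ be the corresponding distance. A \emph{search} is a set of sources of one colour, with nonnegative labels. Its distance to $v$ is the minimum, over its sources $u$, of the label of $u$ plus $d_{E,c}(u,v)$.

The next two lemmas are proved in the Appendix. In both, the graph is tabular and the weights are separable.

\begin{lemma}\label{lem:list}
Given $R$ and an integer $q'=\Os(q)$, one can list for every vertex its outgoing edges of weight at most $R$, or $q'+1$ of them if there are more, in total time $\Os(n^{3-\xi})$.
\end{lemma}

\begin{lemma}\label{lem:search}
Let $|E|=\Os(n^2q)$ and $1\le R/c=\Os(t)$. Consider a family of searches with $\Os(n^2)$ sources in total, such that every vertex is within distance $3R$ of $\Os(1)$ searches. Then all the distances not exceeding $R$, and shortest path forests realizing them, can be computed for all the searches in time $\Os(n^{3-\xi})$.
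\end{lemma}

\subsection{Approximate distances}

Lemma \ref{lem:search} reaches far only if $c$ is large. We show that $c$ can be doubled, with little effect on distances, by extending $E$.

Let $G$ be tabular with separable weights, let $|E|=\Os(n^2q)$, and write $\ell=\ell_{E,c}$. By scaling we may assume that $c$ is an integer. Put $p_i=\kappa^{2(i-4)}/n^2$, and let $L$ be the least integer with $p_{L-1}\ge1/q$. Then $L=O(1/\eta)$, $\kappa^L=\Os(t)$ and $p_{L-1}\le1$. Put
\[
\lambda_i=c\,\kappa^{L+1-i},\qquad \rho_i=\kappa^4\lambda_i .
\]
We construct tabular graphs $G=G_0=\dots=G_5\supset G_6\supset\dots\supset G_L$ and a list $E'$. The $\ell$-distance in $G_i$ is denoted by $d_i$. At each \emph{level} $i\in[5,L-1]$ we do the following.

\begin{description}
\item[STEP 1] Make each vertex of $G_i$ a \emph{pivot} independently with probability $p_i$. Independently, choose one radius $r_i$ uniformly in $[\rho_i,2\rho_i-1]$.
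\item[STEP 2] For each pivot $x$, compute the out-ball $\{v:d_i(x,v)\le r_i\}$ and the in-ball $\{v:d_i(v,x)\le r_i\}$.
\item[STEP 3] Delete the vertices that lie in both balls of some pivot. Refine the colours so that vertices of one colour lie in exactly the same balls. The result is $G_{i+1}$.
\item[STEP 4] For each pivot $x$, add to $E'$ shortest path trees from $x$ and to $x$, of radius $2\rho_{i-1}$, in the earlier graph $G_{i-5}$.
\end{description}
Finally, add to $E'$ all the edges of $G_L$ of weight at most $\lambda_L$. Levels outside $[5,L-1]$ have no pivots.

A \emph{bridge} at level $i$ for a path $Q$ of $G_i$ is a pivot whose two balls both meet $Q$. Thus a vertex is deleted exactly when it has a bridge.

\begin{lemma}\label{lem:thin}
Let $0\le i<L$, and let $Q$ be a path of $G_i$, determined by the levels below $i$, with $\ell(Q)\le\rho_i/2$. Let $N(Q)$ be the set of vertices of $G_{i+1}$ at $d_{i+1}$-distance at most $\rho_i/2$ to or from a vertex of $Q$. W.h.p., either $Q$ has a bridge at level $i$ or $|N(Q)|=\Ot(1/p_i)$.
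\end{lemma}

\begin{proof}
For $i\le4$ we have $1/p_i\ge n^2$ and there is nothing to prove. Otherwise fix $r_i$. By symmetry, it suffices to count the \emph{survivors}, namely the vertices $x$ with $d_{i+1}(x,z)\le\rho_i/2$ for some $z\in Q$. Such $x$ and $z$ lie in the same balls of level $i$.

All survivors belong to the set $D$ of vertices $x$ with $d_i(x,z)\le\rho_i/2$ for some $z\in Q$. Let $z(x)$ be the first such $z$, and order $D$ by the position of $z(x)$ on $Q$, breaking ties arbitrarily. For $x$ before $y$, say that $y$ \emph{eliminates} $x$ if $d_i(x,y)\le r_i$, and that $x$ eliminates $y$ otherwise. This relation does not depend on the pivots of level $i$.

Suppose that $Q$ has no bridge. We claim that a vertex eliminated by a pivot is not a survivor. In the first case, $x$ lies in the in-ball of the pivot $y$. If $x$ survived, this in-ball would meet $Q$. The out-ball of $y$ contains $z(y)$, so $y$ would be a bridge. In the second case, $y$ is outside the out-ball of the pivot $x$. Any $z\in Q$ with $d_i(y,z)\le\rho_i/2$ comes at or after $z(x)$, so $d_i(x,z)\le\rho_i/2+\ell(Q)\le r_i$. Hence that ball separates $y$ from every such $z$, and the claim follows.

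In every pair of elements of $D$, one eliminates the other. Counting pairs shows that at most $2s+1$ elements have fewer than $s$ eliminators. If $s$ is a large multiple of $(\log n)/p_i$, then w.h.p. each remaining element is eliminated by a pivot.
\end{proof}

\begin{lemma}\label{lem:cost}
W.h.p. the following statements hold:

$i)$ each vertex of $G_i$ has $\Ot(\kappa^2)$ pivots of level $i$ within $d_i$-distance $\rho_{i-1}/2$, in either direction;

$ii)$ the construction takes time $\Os(n^{3-\xi})$, and $|E'|=\Os(n^2q)$, with a bound that does not depend on $E$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:thin} to single vertices. For every $i\in[0,L]$, each vertex of $G_i$ has $\Ot(1/p_{i-1})$ vertices within $d_i$-distance $\rho_{i-1}/2$ in either direction; for $i\le5$ this is trivial. Chernoff's bound gives $i)$. In the same way, each vertex of $G_{i-5}$ has $\Ot(p_i/p_{i-6})=\Ot(\kappa^{12})$ pivots of level $i$ within $d_{i-5}$-distance $\rho_{i-6}/2$.

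Since $6\rho_i\le\rho_{i-1}/2$ and $6\rho_{i-1}\le\rho_{i-6}/2$, Lemma \ref{lem:search} performs Steps 2 and 4, with one search per pivot in the graph and in its reverse. The balls and the trees have total size $\Os(n^2)$, so Step 3 is done by sorting. Finally, $\lambda_L+c\le\rho_{L-1}/2$, so each vertex of $G_L$ has $\Ot(q)$ outgoing edges of weight at most $\lambda_L$. Lemma \ref{lem:list} lists them.
\end{proof}

We will use the following splitting rule. A path $P$ can be divided into subpaths of length at most $\lambda$ by removing at most $\ell(P)/\lambda$ edges: follow $P$, and remove an edge whenever it would make the current subpath longer than $\lambda$.

\begin{lemma}\label{lem:path}
Fix a path $P$ of $G$ with $\ell(P)\le\lambda_0$. With probability at least $1/2$, there is a walk $P'$ with the same ends such that
\[
\ell_{E\cup E',2c}(P')\le\ell(P)+\Ot(\lambda_0/\kappa).
\]
\end{lemma}

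\begin{proof}
We define a tree of subpaths of $P$, called \emph{pieces}. The only piece of level $0$ is $P$. The children of a piece of level $i<L$ are obtained by removing its vertices and edges that are not in $G_{i+1}$, and then applying the splitting rule with $\lambda_{i+1}$. A piece of level $i$ is thus a path of $G_i$, of length at most $\lambda_i$, determined by the levels below $i$.

An edge of $G_j$ is \emph{reversing at level $j$} if it leaves an out-ball or enters an in-ball of that level. A piece of level $i$ is \emph{clean} if it has no bridge at level $i$ and no edge that is reversing at level $i$ or $i+1$. It is \emph{active} if all its proper ancestors are clean. It is \emph{terminal} if it is active and either has level $L$ or is not clean. A clean piece loses no vertex. Hence $P$ is a concatenation of terminal pieces joined by single edges.

\textbf{Number of pieces.} Let $a_i$ be the number of active pieces of level $i$. Consider a clean piece $Q$ of level $i-1$. Every pivot of level $i$ with a ball that meets $Q$ belongs to $N(Q)$, and this set is fixed before level $i$ is sampled. By Lemma \ref{lem:thin} and Chernoff's bound, w.h.p. there are $\Ot(\kappa^2)$ such pivots, simultaneously for all clean pieces.

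Membership in each ball of level $i-1$ is monotone along $Q$. Therefore each colour of $G_i$ occupies a subpath of $Q$, all of whose edges are in $G_i$. A ball of level $i$ meets only the subpath that has the colour of its pivot, and membership in the ball is monotone along that subpath. So the ball separates the ends of at most one edge of $Q$ that belongs to $G_i$. It follows that the clean children of $Q$ have, in total, $\Ot(\kappa^2)$ edges missing from $G_{i+1}$.

The splitting rule adds at most $\lambda_0/\lambda_{i+1}=\kappa^{i+1}$ pieces. Hence
\[
a_0=1,\qquad a_1\le1+\kappa,\qquad a_{i+1}\le a_i+\Ot(\kappa^2)\,a_{i-1}+\kappa^{i+1}.
\]
Since $L$ is bounded, $a_i=\Ot(\kappa^i)$ w.h.p.

\textbf{Pieces with reversing edges.} Fix $G_j$ and its pivots. An edge $e=(u,v)$ of $G_j$ leaves the out-ball of $x$ only if
\[
d_j(x,u)\le r_j<d_j(x,u)+\ell(e).
\]
This has probability at most $\ell(e)/\rho_j$, and is impossible if $d_j(x,u)>2\rho_j$. In-balls are symmetric. By Lemma \ref{lem:cost}$\,i)$, apart from an event of negligible probability, a piece of level $i$ has an edge reversing at level $i$ or $i+1$ with conditional probability
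\[
\Ot(\kappa^2\lambda_i/\rho_{i+1})=\Ot(1/\kappa),
\]
given the lower levels. The pieces of one level are disjoint. Hence the expected total length of such pieces, over all levels, is $\Ot(\lambda_0/\kappa)$. By Markov's inequality, a bound of this form holds with probability at least $3/4$. These pieces then contain $\Ot(\lambda_0/(c\kappa))=\Ot(\kappa^L)$ edges outside $E$.

\textbf{Pieces with bridges.} Let $Q$ be a terminal piece of level $i$ with a bridge $x$, so that $i\ge5$. Mark its ancestor $Q'$ of level $i-5$. There are $z,z'\in Q$ with $d_i(z,x)\le2\rho_i$ and $d_i(x,z')\le2\rho_i$. Follow $Q'$ from its start to $z$, pass through $x$ to $z'$, and follow $Q'$ to its end. This walk lies in $G_{i-5}$ and has length at most
\[
\ell(Q')+\ell(Q)+4\rho_i\le\ell(Q')+5\rho_i .
\]
Its parts before and after $x$ each have length at most $\lambda_{i-5}+2\rho_i\le2\rho_{i-1}$. The trees of Step 4 therefore contain a walk with the same ends that is no longer.

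Obtain $P'$ by replacing each maximal marked piece with such a walk in $E'$. The length $\ell$ grows by at most
\[
\sum_{i=5}^{L-1}5\rho_i\,a_{i-5}=\Ot(\lambda_0/\kappa).
\]

\textbf{Conclusion.} All the edges of pieces of level $L$ are in $E'$. So an edge of $P'$ outside $E\cup E'$ either joins two terminal pieces or lies in one of the pieces with reversing edges counted above. There are $\Ot(\kappa^L)$ edges of each kind. Doubling their penalty costs $\Ot(c\kappa^L)=\Ot(\lambda_0/\kappa)$.
\end{proof}

For nonnegative vertex labels $b$, put $b^\ast(v)=\min_u\{b(u)+d(u,v)\}$.

\begin{lemma}\label{lem:approx}
Given a tabular graph with separable weights, labels $b\ge0$ and $W>0$, one can compute in time $\Os(n^{3-\xi})$ a function $\widetilde b$ such that, w.h.p., $\widetilde b\ge b^\ast$ everywhere and $\widetilde b(v)\le b^\ast(v)+\kappa^{-1/3}W$ whenever $b^\ast(v)\le W$.
\end{lemma}

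\begin{proof}
Put $\zeta=\kappa^{-1/2}$. Given $E$ and $c$, repeat the construction $O(\log n)$ times independently, and let $E^+$ be the union of $E$ and all the new lists. For each pair $u,v$ at finite distance, fix a shortest path for $\ell_{E,c}$ and split it with $\lambda_0$. W.h.p. each subpath satisfies Lemma \ref{lem:path} in some repetition. Each edge removed by the splitting becomes longer by at most $c\le\lambda_0/\kappa$. Hence, for all $u,v$,
\begin{equation}\label{eq:double}
d_{E^+,2c}(u,v)\le(1+\zeta)\,d_{E,c}(u,v)+\zeta\kappa^{L+1}c .
\end{equation}

Now let $\bar c=W/\kappa^{L+1}$, and choose $J=O(\log n)$ with $2^J$ at least the number of vertices. Start with $E=\emptyset$ and $c=\bar c/2^J$, so that $d_{E,c}\le d+\bar c\le d+\zeta W$. After $J$ applications of \eqref{eq:double} we have a list $E$ of size $\Os(n^2q)$ with
\[
d\le d_{E,\bar c}\le(1+\zeta)^J(d+2\zeta W).
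\]
When $d\le W$, the error is $O(J\zeta W)\le\kappa^{-1/3}W$. Apply Lemma \ref{lem:search} with $R=2W$ and one search per colour, whose sources are all the vertices of that colour with their labels. Put $\widetilde b=\infty$ on the vertices not reached.
\end{proof}

\subsection{Exact distances}

The first step below is a form of the smoothing of \cite{RHMGZ}, and the second is the reweighting of \cite{KS}. Both preserve tabular graphs and separable weights.

\begin{proposition}\label{prop:dist}
For a tabular graph with separable weights and integer labels $0\le b\le n^{O(1)}$, the function $b^\ast$ can be computed w.h.p. in time $\Os(n^{3-\xi})$.
\end{proposition}

\begin{proof}
Let $\sigma_0$ be the least power of two bounding the labels. Put $\sigma_j=\sigma_0/2^j$ and $\alpha=1+\log_2\sigma_0$.

\textbf{Smoothing.} We construct integer functions $b=b_0\ge b_1\ge\dots\ge b_\alpha\ge b^\ast$ such that
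\begin{equation}\label{eq:smooth}
b_j(v)\le b_j(u)+j\,d(u,v)+\sigma_j\qquad\text{whenever }d(u,v)<\infty .
\end{equation}
This holds for $j=0$. Given $b_j$, let
\[
g(v)=\min_u\{b_j(u)+(j+1)d(u,v)\}.
\]
Then $g$ is integer valued, $b^\ast\le g\le b_j$, and $g(v)\le g(u)+(j+1)d(u,v)$. If we find $\widetilde g$ with $g\le\widetilde g\le g+\sigma_{j+1}$, then $b_{j+1}=\min\{b_j,\lfloor\widetilde g\rfloor\}$ lies between $g$ and $g+\sigma_{j+1}$, and so satisfies \eqref{eq:smooth}.

To find $\widetilde g$, let $u$ attain the minimum for $v$, and let $z$ lie on a shortest path from $u$ to $v$. Then
\[
b_j(u)+(j+1)d(u,z)=g(z)\le b_j(z)\le b_j(u)+j\,d(u,z)+\sigma_j .
\]
Thus $d(u,z)\le\sigma_j$, and $b_j(u)\le b_j(z)\le b_j(u)+W$ with $W=(j+1)\sigma_j$.

Partition the real line into half-open cells of length $2W$ in two ways, shifted from each other by $W$. In one of the two partitions, the labels of the whole path lie in a single cell. For each partition, refine the colours by the cell containing $b_j$, and subtract from each label the left end of its cell. The new labels are below $2W$. Apply Lemma \ref{lem:approx} with weights $(j+1)w$ and bound $2W$, and add the left ends back. Both results are at least $g$. Their minimum $\widetilde g$ is at most $g+2\kappa^{-1/3}W\le g+\sigma_{j+1}$.

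\textbf{Reweighting.} Since $\sigma_\alpha<1$, we have $b_\alpha(v)\le b_\alpha(u)+\alpha w(u,v)$ on every edge. Hence $\pi=\lceil b_\alpha/\alpha\rceil$ satisfies
\[
\pi(v)\le\pi(u)+w(u,v),\qquad b^\ast/\alpha\le\pi\le b .
\]
The weights $w(u,v)+\pi(u)-\pi(v)$ are therefore separable, and the labels $b-\pi$ lie in $[0,\sigma_0]$. The solution of this new instance is $b^\ast-\pi$, which lies between $0$ and $(1-1/\alpha)b^\ast$. After $O(\alpha^2)$ repetitions the remaining solution is an integer below $1$, hence zero. The original $b^\ast$ is then the sum of the functions $\pi$.
\end{proof}

With $w=0$, the proposition gives for each vertex the least label among its ancestors, the vertex itself included. In particular it solves reachability from a set.

\subsection{Cycles and longest walks}

Finding components by few reachability computations is a known technique (see \cite{Schudy}). We need a version that does not inspect the edges.

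\begin{lemma}\label{lem:scc}
The strongly connected components of a tabular graph can be computed in topological order, w.h.p., in time $\Os(n^{3-\xi})$.
\end{lemma}

\begin{proof}
We maintain an ordered partition with no edge from a later class to an earlier one, starting with one class. The colours are refined by the classes. Some classes are declared finished, and each of those is a component.

In one round, rank the unfinished vertices by a random permutation. By Proposition \ref{prop:dist}, find for each of them its \emph{root}, the ancestor of least rank in its class. Split each class by roots, in decreasing order of rank. The rank of the root cannot increase along an edge within a class, so the order remains valid. The new class with root $x$ contains the component of $x$ and all paths from $x$ to its members. One backward reachability computation from the roots therefore finds all their components. Declare each of them finished, and place it before the rest of its class.

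Let $D$ be the set of ancestors of an unfinished vertex $v$ in its class, and put $D=\emptyset$ once $v$ is finished. The root $x$ of $v$ is uniform in $D$. A vertex $y$ remains in $D$ only if $x$ reaches $y$ and $y$ does not reach $x$. This holds for at most one ordering of each pair, so the expected size of $D$ is at least halved. After $O(\log n)$ rounds all vertices are finished w.h.p.
\end{proof}

\begin{proposition}\label{prop:len}
Let $G$ be one of $\G_T$, $\G_T^\circ$, with $T\in\{0,\infty\}$, or the reverse of one of them. For any set $U$, the function $\len(G,U;\cdot)$ can be computed deterministically in time $O(nm)$, and w.h.p. in time $\Os(n^{3-\xi})$.
\end{proposition}

\begin{proof}
We work in the tabular representation and halve the values at the end. Give the value $-\infty$ to the vertices not reachable from $U$, and delete them. Compute the components. Give the value $\infty$ to the vertices reachable from a component with more than one vertex, and delete them too. The remaining graph is acyclic and contains every walk from $U$ to any of its vertices.

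Number its vertices in topological order by $\pi(v)\in[1,N]$. The weights $w(u,v)=\pi(v)-\pi(u)-1$ are separable, and a walk of $h$ edges from $u$ to $v$ has weight $\pi(v)-\pi(u)-h$. Take $b=\pi$ on $U$ and $b=N+1$ elsewhere. Then the longest walk from $U$ to $v$ has $\pi(v)-b^\ast(v)$ edges.

Proposition \ref{prop:dist} and Lemma \ref{lem:scc} give the randomized bound. For the deterministic one, write down the $O(nm)$ edges, and use depth-first search and dynamic programming in topological order.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Admissible parameters}

For $\theta$ with $T\in\{0,\infty\}$, define the following subsets of $\Pi$:
\begin{align*}
U_\theta&=\{u:\len(\G_T,I;u)\ge\max\{0,\tau-\gamma_1\}\},\\
B_\theta&=\{v:\len(\G_T^\circ,I;v)\ge\tau\ \text{ or }\ \len(\G_T^\circ,U_\theta;v)\ge\gamma_1\},\\
V_\theta&=\{u:\len(\G^r,\Pi;u)\ge\delta-\gamma_2\},\\
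F_\theta&=\{v:\len((\G^\circ)^r,V_\theta;v)\ge\gamma_2\}.
\end{align*}
The set $B_\theta$ describes the past of a violation and $F_\theta$ its future.

\begin{theorem}\label{th:exact}
Under Assumptions 1 and 2, a vector $\theta$ with $T\in\{0,\infty\}$ is admissible if and only if
\begin{equation}\label{eq:test}
K\cap B_\theta\cap F_\theta=\emptyset .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Sufficiency:} Suppose that $\theta$ is not admissible. Take a walk as in Lemma \ref{lem:viol}, and put $v=z(k)\in K$. Its first $k$ vertices form a walk of $\G_T$. If $k\le\gamma_1$, this walk lies in $\Pi^\circ$ and has at least $\tau$ edges. Otherwise $z(k-\gamma_1)\in U_\theta$, and the next $\gamma_1$ edges belong to $\G_T^\circ$. In both cases $v\in B_\theta$. Moreover $z(k+\gamma_2)\in V_\theta$, whence $v\in F_\theta$.

\textbf{Necessity:} Let $v\in K\cap B_\theta\cap F_\theta$. There is a walk of $\G_T$ from $I$ to $v$, with at least $\tau$ edges, that either lies in $\Pi^\circ$ or has its last $\gamma_1+1$ vertices there. For the second alternative in $B_\theta$, it is obtained by concatenating a walk to $U_\theta$ with a walk from $U_\theta$. In the same way, there is a walk from $v$ with at least $\delta$ edges whose first $\gamma_2+1$ vertices are in $\Pi^\circ$. Truncate it to $\delta$ edges and append it to the first walk. The result satisfies the conditions of Lemma \ref{lem:viol}.
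\end{proof}

\subsection{Parametric, eventual and critical $\Omega$-diagnosability}

Put $\nu=n^2$. Let $R_T$ be the set of vertices reachable from $I$ in $\G_T^\circ$. Let $C_T$ be the set of vertices reachable in $\G_T^\circ$ from a cycle of $\G_T^\circ$ that is itself reachable from $I$ in $\G_T$. Let $F^\infty$ be the set of vertices at which an infinite walk of $\G^\circ$ starts.

A walk with $\nu$ edges repeats a vertex. The vertices of the cycles defining $C_T$ belong to every $U_\theta$, and the vertices of all cycles belong to every $V_\theta$. Consequently,
\begin{equation}\label{eq:sat}
\begin{aligned}
B_\theta&=C_T\cup\{v:\len(\G_T^\circ,I;v)\ge\tau\}&&\text{if }\gamma_1\ge\nu,\\
B_\theta&=C_T&&\text{if }\gamma_1,\tau\ge\nu,\\
F_\theta&=F^\infty&&\text{if }\gamma_2\ge\nu .
\end{aligned}
\end{equation}

\begin{corollary}\label{cor:four}
The machine $M$ is

$i)$ parametrically $\Omega$-diag if and only if $K\cap C_0\cap F^\infty=\emptyset$;

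$ii)$ $\Omega$-diag if and only if $K\cap(C_0\cup R_0)\cap F^\infty=\emptyset$;

$iii)$ eventually $\Omega$-diag if and only if $K\cap C_\infty\cap F^\infty=\emptyset$;

$iv)$ critically $\Omega$-diag if and only if $K\cap(C_\infty\cup R_\infty)\cap F^\infty=\emptyset$.

\noindent These conditions are \eqref{eq:test} for $\delta=\gamma_1=\gamma_2=\nu$ and $(\tau,T)=(\nu,0)$, $(0,0)$, $(\nu,\infty)$, $(0,\infty)$, respectively.
\end{corollary}

\begin{proof}
By monotonicity, we may take $T=0$ in $i)$, and in every case we may take the other free entries to be at least $\nu$. Apply Theorem \ref{th:exact} and \eqref{eq:sat}.
\end{proof}

Statement $i)$ differs from \cite[Theorem 4.1]{DD}, because the second execution may visit $\Omega$ before the cycle is reached. Example \ref{ex:counter} shows that the difference matters.

\subsection{Exact dating on a finite horizon}

Let $U^\infty=\{u:\len(\G_0,I;u)=\infty\}$ and $K^\infty=\{v\in K:\len(\G^r,\Pi;v)=\infty\}$. Let $T^\ast$ be the least number of edges of a walk of $\G$ from $U^\infty$ to $K^\infty$, with $T^\ast=\infty$ if there is none.

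\begin{theorem}\label{th:horizon}
Under Assumptions 1 and 2, let $T$ be finite. A vector $(\tau,\delta,T,0,0)$ is admissible for some $\tau$ and $\delta$ if and only if $T<T^\ast$. In that case one may take $\tau=T+\nu$ and $\delta=\nu$.
\end{theorem}

\begin{proof}
\textbf{Sufficiency:} Suppose that $(T+\nu,\nu,T,0,0)$ is not admissible, and take a walk as in Lemma \ref{lem:viol}. Its first $k-T$ vertices form a walk of $\G_0$ with at least $\nu$ edges, so $z(k-T)\in U^\infty$. Its last $\nu$ edges show that $z(k)\in K^\infty$. Hence $T^\ast\le T$.

\textbf{Necessity:} Suppose that $T^\ast\le T$, and let $\tau,\delta$ be arbitrary. Take a walk attaining $T^\ast$. Precede it by a walk of $\G_0$ from $I$ with at least $\tau$ edges, and extend it by $\delta$ edges. Lemma \ref{lem:viol} shows that $(\tau,\delta,T,0,0)$ is not admissible.
\end{proof}

\subsection{Complexity of verification and optimization}

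\begin{theorem}\label{th:time}
Let $M$ satisfy Assumptions 1 and 2, with any output alphabet, and let $\varepsilon>0$. Each of the following tasks can be performed by a randomized algorithm, correct w.h.p., in time $O(n^{5/2+\omega/5+\varepsilon})$, and in particular in time $O(n^{2.975})$:

$i)$ decide each of the four properties of Definition \ref{def:adm};

$ii)$ decide whether a given vector with $T\in\{0,\infty\}$ is admissible;

$iii)$ for $T\in\{0,\infty\}$ and given values of three of $\tau,\delta,\gamma_1,\gamma_2$, find the least admissible value of the fourth, or report that none exists;

$iv)$ for $T\in\{0,\infty\}$ and given $\tau$, find the least delay that is admissible with some $\gamma_1,\gamma_2$, or report that none exists;

$v)$ compute $T^\ast$.

\noindent Deterministically, tasks $i)$, $ii)$ and $v)$ take time $O(nm)$, and tasks $iii)$ and $iv)$ take time $O(nm\log n)$.
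\end{theorem}

\begin{proof}
Condition \eqref{eq:test} needs five applications of Proposition \ref{prop:len}. This proves $ii)$, and $i)$ follows by Corollary \ref{cor:four}.

The set $F_\theta$ does not depend on $\delta$ once $\delta\ge\gamma_2+\nu$, and $B_\theta$ does not depend on $\tau$ once $\tau\ge\gamma_1+\nu$. Together with \eqref{eq:sat}, this shows that the least value sought in $iii)$, if it exists, satisfies
\[
\tau\in[0,2\nu],\quad\delta\in[\gamma_2,\gamma_2+\nu],\quad\gamma_1\in[0,\nu]\quad\text{or}\quad\gamma_2\in[0,\min\{\delta,\nu\}],
\]
respectively. By monotonicity, binary search finds it with $O(\log n)$ tests. For $iv)$, monotonicity and \eqref{eq:sat} allow us to take $\gamma_1=\nu$ and $\gamma_2=\delta\in[0,\nu]$, and we search again.

For $v)$, compute $U^\infty$ and $K^\infty$ by Proposition \ref{prop:len}. In the tabular representation of $\G$, take unit weights, the label $0$ on $U^\infty$, and a label larger than the number of vertices elsewhere. Proposition \ref{prop:dist} then gives $2T^\ast$, or shows that no walk exists. The deterministic algorithm uses breadth-first search instead.
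\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}\label{ex:counter}
(The condition of \cite[Theorem 4.1]{DD} is not sufficient) Let $X=[1,5]$, $X_0=\{1,3\}$ and $\Omega=\{1,4\}$. States $1,2,3$ have output $a$, states $4,5$ have output $b$, and
\[
\Delta=\{(1,2),(2,2),(2,5),(5,5),(3,3),(3,4),(4,4)\}.
\]
In the notation of \cite{DD}, $\widetilde S^\ast=(\{1,3\}\times\{1,3\})\cup\{(4,4)\}$. State $1$ has no predecessor, so $B^\ast(\widetilde S^\ast)$ contains only diagonal pairs. Hence the condition $B^\ast(\widetilde S^\ast)\cap\Lambda^\ast=\emptyset$ of that theorem holds.

However, for every $k\ge3$ the executions $3^{k-1}44\dots$ and $1\,2^{k-2}55\dots$ have the same output. The first enters $\Omega$ at step $k$, and the second is in $\Omega$ only at step $1$. Taking $k>\max\{\tau,\gamma_1+1\}$ shows that no vector is admissible. Accordingly, $(4,5)\in K\cap C_0\cap F^\infty$.
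\end{example}

\begin{example}
(All admissible vectors with $T=\infty$) The machine of \cite[Example 5.3]{DD} has output $a$ on the states $1,\dots,5$ and output $c$ on $6,7$. Its transitions are
\[
1\to2\to3\to6,\qquad1\to4\to5\to6,\qquad6\to6,\qquad6\to7\to1 .
\]
Let $X_0=\{1\}$, $\Omega=\{3,4\}$ and $T=\infty$. As observed there, \cite[Corollary 4.7]{DD} cannot produce $\tau=0$.

The pairs of $K$ reachable from $I$ are $(4,2)$ and $(3,5)$. The first lies in every $B_\theta$, and lies in $F_\theta$ exactly when $\gamma_2=0$. The second lies in every $F_\theta$, and lies in $B_\theta$ exactly when $\gamma_1=0$. By Theorem \ref{th:exact}, the admissible vectors are exactly those with $\gamma_1\ge1$ and $\delta\ge\gamma_2\ge1$.
\end{example}

\begin{example}
(Quadratic delay) Fix $p\ge2$. Take the states $(r,s,y)$ with $r\in\{p,p+1\}$, $s$ a residue modulo $r$, and output $y\in\{a,b\}$. Omit $(p,0,a)$ and $(p+1,0,b)$, so that $n=4p$. A transition keeps $r$, adds one to $s$ and chooses any available $y$. The initial states are those with $s=1$, and the critical states are those with $r=p$.

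Two executions with different $r$ can have equal outputs until both residues vanish, which first happens at step $p(p+1)$. For $T=\tau=0$ the least delay is therefore $p(p+1)-1>n^2/16$. Thus a recursion that advances one step per matrix product cannot give the bound of Theorem \ref{th:time}.
\end{example}

\section{Appendix: Matrix products on tabular graphs}

The first proof tests groups of vertices by rectangular products, a standard device also used in \cite{Jin}. The second combines the phases of \cite{MS} with sorted buckets, as in algorithms for max-min products \cite{VWY}.

\begin{proof}[Proof of Lemma \ref{lem:list}]
Sort the heads of each line by colour, and then by $w^+$. For a tail $u$, the heads $v$ of its colour with $w^-(u)+w^+(v)\le R$ form an interval $J(u)$ of this list. Cut the list into \emph{chunks} of $q$ consecutive heads, the last one possibly shorter.

Partition $[1,n]$ into $O(n^{0.7})$ \emph{blocks} of at most $\lceil n^{0.3}\rceil$ indices, the same for all lines. Divide each chunk according to the blocks, and divide each part into as few \emph{groups} of at most $\lceil n^\xi\rceil$ heads as possible. Since $\xi\le1/10$, the number of groups on a line is
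\[
O\big(n^{1-\xi}+n^{0.7}\,n/q\big)=O(n^{1-\xi}).
\]

For every group and every index $i$, we determine whether $A(i,i')=1$ for some index $i'$ of the group. To do so, multiply the columns of $A$ in one block by the indicator vectors of the groups in that block, taken from all lines, $n$ vectors at a time. There are $O(n^{1-\xi}+n^{0.7})$ products, each of cost $n^{2+o(1)}$.

For a tail $u$, inspect directly the at most two chunks that $J(u)$ covers partially. In the chunks contained in $J(u)$, open only the groups with a positive answer. Each opened group yields a required edge, and we stop once $q'+1$ edges have been found. The cost per tail is $O(q+n^{1-\xi}+(q'+1)n^\xi)=\Os(n^{1-\xi})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:search}]
Give every edge a \emph{slow} copy of length $w+c$, and every edge of the graph that is in $E$ also a \emph{fast} copy of length $w$. We run Dijkstra's algorithm for all the searches with one priority queue, discarding keys above $R$. Phase $s$ settles the distances $y$ with $sc\le y<(s+1)c$, so there are $\Os(t)$ phases.

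Fast copies are relaxed immediately. A slow copy leaving a vertex settled in phase $s$ gives a key of at least $(s+1)c$, so its relaxation can wait until the end of the phase. Each vertex is settled by $\Os(1)$ searches, and the fast copies therefore cost $\Os(n^2q)$.

Call a vertex \emph{heavy} if more than $q$ edges of weight at most $R$ leave it. Lemma \ref{lem:list} identifies the heavy vertices and lists the relevant edges of the others. Relaxing the slow copies of these listed edges also costs $\Os(n^2q)$.

It remains to treat the heavy vertices. If a search settles a heavy tail of a line, then more than $q$ heads of that line are within distance $2R+c\le3R$ of the search. There are $\Os(n^2)$ pairs formed by a search and a vertex within this distance, and each vertex is a head of at most one line. Hence only $\Os(n^2/q)$ pairs (search, line) ever have a settled heavy tail. The number of triples (search, line, phase) in which a heavy tail is settled is thus
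\[
Z=\Os(t\,n^2/q)=\Os(n^{3/2+3\xi}).
\]

For each such triple, sort the newly settled heavy tails $u$ by their distance plus $w^-(u)$. Cut them into \emph{buckets} of $\beta=\lceil n^{1/2-4\xi}\rceil$ tails, the last one possibly shorter. Over the whole computation there are $\Os(n^2/\beta+Z)=\Os(n^{3/2+4\xi})$ buckets. At the end of a phase, multiply the indicator vectors of its buckets by $A$, $n$ vectors at a time. Allowing one incomplete product per phase, the total cost is
\[
\Os\big((n^{1/2+4\xi}+t)\,n^\omega\big)=\Os(n^{3-\xi}),
\]
by the choice of $\xi$. This bound also covers reading the products.

Finally, for each triple and each head $v$ of its line with the colour of the search, take the first bucket containing an in-neighbour of $v$, if there is one. Scan this bucket for its first in-neighbour of $v$. By separability, that tail gives the best key for $v$ among all the heavy tails of the triple, so we relax only this edge. The scans cost $O(Zn\beta)=\Os(n^{3-\xi})$.
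\end{proof}

\section{Conclusions}

For live machines without silent outputs and for $T\in\{0,\infty\}$, admissibility of a parameter vector is decided by five longest walk computations in the graph of pairs. These can be carried out without listing all the edges of that graph, which gives the four diagnosability properties and their optimal parameters in randomized subcubic time. The gain is asymptotic and concerns dense machines; for sparse ones the deterministic $O(nm)$ test is preferable.

We do not know whether a deterministic subcubic algorithm exists. Nor do we know whether a prescribed vector with $0<T<\infty$ can be tested in subcubic time, since Lemma \ref{lem:viol} then constrains the lengths of walks both from above and from below.

\begin{thebibliography}{99}

\bibitem{ABPS} V. Ashvinkumar, A. Bernstein, M. Probst Gutenberg and T. Saranurak. Parallel reachability and shortest paths on non-sparse digraphs: near-linear work and sub-square-root depth. arXiv:2605.03892, 2026.

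\bibitem{CFR} N. Cao, J. T. Fineman and K. Russell. Efficient construction of directed hopsets and parallel approximate shortest paths. In \emph{STOC}, 2020.

\bibitem{Cassez} F. Cassez. A note on fault diagnosis algorithms. arXiv:1004.2764, 2010.

\bibitem{CR} D. Chistikov and N. Rino. Intersecting dense automata. arXiv:2605.20421, 2026.

\bibitem{DD} E. De Santis and M. D. Di Benedetto. Observability and diagnosability of finite state systems: a unifying framework. arXiv:1608.03195, 2016. Statements and numbering refer to this version.

\bibitem{Fineman} J. T. Fineman. Nearly work-efficient parallel algorithm for digraph reachability. In \emph{STOC}, 2018.

\bibitem{Inenaga} S. Inenaga. A polynomial speedup for Word Break. arXiv:2612.36971, 2026.

\bibitem{JLS} A. Jambulapati, Y. P. Liu and A. Sidford. Parallel reachability in almost linear work and square root depth. In \emph{FOCS}, 2019.

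\bibitem{JHCK} S. Jiang, Z. Huang, V. Chandra and R. Kumar. A polynomial algorithm for testing diagnosability of discrete-event systems. \emph{IEEE Trans. Automat. Control}, 46, 2001.

\bibitem{Jin} C. Jin. A note on NFA acceptance. arXiv:2612.28350, 2026.

\bibitem{KS} P. N. Klein and S. Subramanian. A randomized parallel algorithm for single-source shortest paths. \emph{J. Algorithms}, 25, 1997.

\bibitem{LG12} F. Le Gall. Faster algorithms for rectangular matrix multiplication. In \emph{FOCS}, 2012.

\bibitem{LG14} F. Le Gall. Powers of tensors and fast matrix multiplication. In \emph{ISSAC}, 2014.

\bibitem{MS} U. Meyer and P. Sanders. $\Delta$-stepping: a parallelizable shortest path algorithm. \emph{J. Algorithms}, 49, 2003.

\bibitem{OAI} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

\bibitem{RHMGZ} V. Rozho\v{n}, B. Haeupler, A. Martinsson, C. Grunau and G. Zuzic. Parallel breadth-first search and exact shortest paths and stronger notions for approximate distances. In \emph{STOC}, 2023.

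\bibitem{Sampath} M. Sampath, R. Sengupta, S. Lafortune, K. Sinnamohideen and D. Teneketzis. Diagnosability of discrete-event systems. \emph{IEEE Trans. Automat. Control}, 40, 1995.

\bibitem{Schudy} W. Schudy. Finding strongly connected components in parallel using $O(\log^2n)$ reachability queries. In \emph{SPAA}, 2008.

\bibitem{VWY} V. Vassilevska, R. Williams and R. Yuster. All pairs bottleneck paths and max-min matrix products in truly subcubic time. \emph{Theory of Computing}, 5, 2009.

\bibitem{YL} T.-S. Yoo and S. Lafortune. Polynomial-time verification of diagnosability of partially observed discrete-event systems. \emph{IEEE Trans. Automat. Control}, 47, 2002.

\bibitem{ZG} K. Zhang and A. Giua. Revisiting delayed strong detectability of discrete-event systems. arXiv:1910.13768, 2019.

\end{thebibliography}

\end{document}
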